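# The Best Order of Approximate Consistency for Corrections Based on the Moments of Additive and Multiplicative Proxies

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression calibration and simulation extrapolation are approximately consistent: their asymptotic bias shrinks with the measurement error. Spicker, Wallace and Yi extended both to $k$ non-identically distributed proxies with additive or multiplicative error, using two conditional moments of each proxy. We ask how accurate any estimator can be when $r\ge2$ such moments are specified, but the errors need not be fully independent of the covariate. Our setting has one bounded covariate with unknown density, conditionally independent proxies, and a correctly specified smooth mean for a $d$-dimensional outcome, subject to non-degeneracy conditions. Let $\delta$ be the error scale of the most precise proxy, and let $N=(d+1)\{(k-1)r+1\}+r$. We construct observationally equivalent models whose parameters differ by order $\delta^N$. Their errors can be arbitrarily close to normal. A new estimating equation shows that the local minimax risk has exact order $n^{-1/2}+\delta^N$ when an explicit matrix has full column rank. For a scalar outcome, the order is $n^{-1/2}+\delta^{N-1}$ otherwise. In simple logistic regression with $r=2$, and a nonzero slope below an explicit bound, the exponent is $4k$.

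## 1 Introduction

Many corrections for covariate measurement error reduce bias without removing it. They can be compared through their *order*, the exponent $\nu$ for which the asymptotic bias is $O(\delta^\nu)$ as the error scale $\delta$ decreases. The order determines how large a study can be before the remaining bias dominates the standard error.

Spicker, Wallace and Yi [1] generalize regression calibration [2] and simulation extrapolation (SIMEX, [3]) to proxies that differ in precision, in systematic bias, and in whether their error is additive or multiplicative. The error model enters their corrections only through the conditional mean and variance of each proxy. These corrections can have order two however many proxies are available. We ask how far any method could improve on this with the same information.

If the errors are additive and fully independent of the covariate, there need be no limit. Under further conditions, replicates then allow exact consistency [4, 5], and corrected moment conditions attain any prescribed order [6]. Full independence, however, restricts every conditional moment of the error. We find the best order when only the first $r\ge2$ moments are restricted. The results are local in the parameter and concern one bounded covariate, conditionally independent proxies, and a smooth non-degenerate mean. The answer is complete for a scalar outcome, and holds under a rank condition for a vector outcome.

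As an illustration, consider the Framingham data analyzed in [1], where blood pressure is recorded at three visits. For a logistic regression on blood pressure alone, under our conditions with $r=2$, the best order is twelve. It would be eight with two visits. Only the most precise proxy needs to have a small error. Each further proxy adds four to the exponent even if its own error scale stays fixed.

## 2 Methodology

We first recall the error model and the existing corrections. Throughout, $X$ is the true scalar covariate, $X_1^*,\dots,X_k^*$ are its proxies, and $Y$ is the outcome. We observe $n$ independent copies of $(Y,X_1^*,\dots,X_k^*)$.

### 2.1 Measurement Error Background

The generalized measurement error model of [1] can be written as
$$X_j^*=\eta_{0j}+\eta_{1j}W_j,\qquad W_j=X+\delta_j\sigma_j(X)\epsilon_j. \tag{1}$$
Here $\sigma_j(x)=1$ for an additive proxy and $\sigma_j(x)=x$ for a multiplicative one. The $\epsilon_j$ have mean zero and variance one, and are independent of each other and of $(X,Y)$. Until Section 5 we treat $\eta_{0j},\eta_{1j},\delta_j,\sigma_j$ and the relevant moments of $\epsilon_j$ as known, and work with the $W_j$.

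### 2.2 Regression Calibration and Simulation Extrapolation

Take bounded errors with a common scale $\delta$. Let the combined proxy have conditional variance $\delta^2V(X)$, and put $\bar V=E\,V(X)$. Consider the intercept equation $Y-m(X)$ for the mean $m(x)=e^{\alpha+\beta x}$, evaluated at the true parameter.

When $X$ is replaced by its best linear predictor, a Taylor expansion gives the expectation
$$\delta^2\left[\bar V\,\frac{\operatorname{cov}\{m'(X),X\}}{\operatorname{var}(X)}-\frac12E\{V(X)m''(X)\}\right]+O(\delta^3).$$
The bracket is $\bar Ve^\alpha\beta^2/2+O(\beta^3)$, which is nonzero for small $\beta\neq0$.

With SIMEX pseudo-errors at level $\lambda$, the expectation is $-\frac12\delta^2E[\{V(X)+\lambda\bar V\}m''(X)]+O(\delta^3)$. Linear or quadratic extrapolation to $\lambda=-1$ leaves the term $-\frac12\delta^2\operatorname{cov}\{V(X),m''(X)\}$. This is nonzero for multiplicative errors when $X>0$ and $\beta\ne0$. Thus both methods can have order two for every $k$.

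### 2.3 Higher-Order Corrections

Small-error expansions go back at least to Wolter and Fuller [7]. Without independence, Evdokimov and Zeleneev [8] use an instrument and smooth densities to obtain order three in nonparametric regression, or four when the third error moment vanishes. Woolsey and Huang [9] use four error moments to remove the bias terms through the fourth order. Polynomials in $X$ can be estimated from repeated measurements [10], and Bonhomme et al. [11] combine polynomial approximation with independent copies to build higher-order orthogonal moments. In our setting the proxies give unbiased estimates of polynomials of degree $kr$, and a Taylor polynomial of that degree leaves a remainder of order $kr+1$.

We obtain higher orders by replacing Taylor polynomials with Hermite–Padé forms [12]. A related reweighting of the logistic score appears in [4]. Our lower bound uses the familiar duality between approximation and moment matching, as in [13]. Its error laws adapt an idea from dithered quantization [14], where random rounding makes finitely many error moments free of the signal. We know of no earlier determination of the optimal order for $r\ge2$.

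## 3 Limits of the Methods

### 3.1 Data Structure

Fix integers $k\ge1$, $r\ge2$ and $d\ge1$, and set
$$q=(k-1)r,\qquad N=(d+1)(q+1)+r,\qquad \delta=\min_j\delta_j .$$
Fix a reference model (1) in which each $\epsilon_j$ has a Lebesgue density and $2N$ finite moments. The scales $\delta_j$ range over $(0,\bar\delta]$. For multiplicative proxies we require $E(1+\delta_j\epsilon_j)^s\ge1/2$ on this range for all $s\le r$. This is automatic if $r=2$ or $\epsilon_j$ is symmetric, and otherwise holds for small $\bar\delta$.

Let $I=[x_0,x_1]\subset(0,\infty)$. Let $f_0$ be a density on $I$ bounded away from zero and infinity, and let $\theta_0\in\mathbb R^p$. For positive constants $\rho,\Gamma,\Gamma_Y$, the class $\mathcal C$ consists of all models satisfying the following.

**(C1)** $X$ has a density $f$ on $I$ with $\|f-f_0\|_\infty\le\rho$, and $|\theta-\theta_0|\le\rho$.

**(C2)** $Y$ takes values in a given set $\mathcal Y\subset\mathbb R^d$, with $E[Y|X]=m(X;\theta)$ and $E[|Y|^2|X]\le\Gamma_Y$. Given $X$, the variables $Y,W_1,\dots,W_k$ are independent.

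**(C3)** For every $x\in I$, the law of $U_j=(W_j-X)/\delta_j$ given $X=x$ has the same first $r$ moments as the law of $\sigma_j(x)\epsilon_j$. The two laws are within $\Gamma$ in the norm $\|F\|_*=\int(1+|u|)^{2N}\,d|F|(u)$.

For $r=2$ and large $\Gamma$, (C3) is the mean and variance structure used in [1], together with a moment bound. For small $\Gamma$ it also says that (1) is nearly true. Our results hold for every $\Gamma>0$.

Write $\mu=(1,m^{\mathsf T})^{\mathsf T}$, with components indexed by $0,\dots,d$. Let $\mathbb P_s$ be the space of $\mathbb R^{d+1}$-valued polynomials of degree at most $s$. We use three regularity conditions.

**(R1)** $m$ is infinitely differentiable near $I\times\{\theta_0\}$, and its $p$ partial derivatives in $\theta$ at $\theta_0$ are linearly independent functions on $I$.

**(R2)** For $0\le s\le kr$ and $t\in I$, no nonzero $P\in\mathbb P_s$ satisfies $P(x)\cdot\mu(x;\theta_0)=O(|x-t|^{(d+1)(s+1)})$.

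**(R3)** $\mathcal Y$ contains $d+1$ points, of squared norm at most $\Gamma_Y$, whose convex hull contains $m(I;\theta_0)$ in its interior.

Condition (R2) says that the Wronskian of the functions $x^i\mu_l(x)$, $i\le s$, does not vanish on $I$. It excludes, for instance, linear regression, where exact correction is possible. Condition (R3) is used only for lower bounds. We always take $\rho$ small enough that these conditions persist for $|\theta-\theta_0|\le\rho$. Constants $c,C>0$ may depend on all the fixed quantities, but not on $n$, the $\delta_j$, or the member of $\mathcal C$.

### 3.2 Parameter Identification

We suppress $\theta$ and write $F_{[i]}=F^{(i)}/i!$. For $P\in\mathbb P_{kr}$ put $D=P\cdot\mu$. At each $t\in I$, the quantities
$$P_{[i]}(t)\quad(0\le i<r),\qquad D_{[l]}(t)\quad(r\le l<N) \tag{2}$$
are linear coordinates on $\mathbb P_{kr}$. Indeed, they comprise $(d+1)(kr+1)$ scalars. If all vanish, then $P=(x-t)^r\tilde P$ with $\tilde P\in\mathbb P_q$ and $\tilde P\cdot\mu=O(|x-t|^{N-r})$, so $P=0$ by (R2).

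Expressing $P_{[r]}(t)$ and $D_{[N]}(t)$ in these coordinates gives two identities on $I$, valid for every $P\in\mathbb P_{kr}$:
$$\mathcal MP:=P_{[r]}-\sum_{i<r}H_iP_{[i]}=\sum_{l=r}^{N-1}\lambda_lD_{[l]}, \tag{3}$$
$$\mathcal NP:=\sum_{i<r}\phi_i\cdot P_{[i]}=D_{[N]}-\sum_{l=r}^{N-1}\kappa_lD_{[l]}. \tag{4}$$
The $H_i$ are matrices, the $\lambda_l$ and $\phi_i$ are vectors, and the $\kappa_l$ are scalars. The left sides define differential operators $\mathcal M$ and $\mathcal N$, which we also apply to functions that are not polynomials.

Define the Hermite–Padé form $Q_t\in\mathbb P_q$ by requiring that all coordinates (2) of $(x-t)^rQ_t(x)$ vanish, except that $D_{[N-1]}(t)=1$. Then, uniformly on $I^2$,
$$Q_t(x)\cdot\mu(x)=(x-t)^{N-r-1}+O(|x-t|^{N-r}). \tag{5}$$
By Cramer's rule, $Q_t$ and the coefficients in (3) and (4) are smooth in $(t,\theta)$.

A *weight* is a smooth function $A:I\to\mathbb R^{d+1}$ with $A\cdot\mu=0$. It gives the unbiased estimating function $(1,Y^{\mathsf T})A(X)$ for error-free data. Call a weight *admissible* if $\mathcal MA(t)=u(t)Q_t(t)$ for a smooth scalar function $u$. Let $\mathcal A$ be the space of weights with $\mathcal MA=0$.

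**Lemma 1.** *Assume (R1) and (R2).*

*(a) Every admissible weight has a representation*
$$A(x)=P^0(x)+\int_{x_0}^x\{a(t)(x-t)^r+b(t)(x-t)^{r-1}\}\,Q_t(x)\,dt, \tag{6}$$
*with $P^0\in\mathbb P_{kr}$ and smooth scalar functions $a,b$. These are smooth in $\theta$ when $A$ is. If $A\in\mathcal A$, then $b=0$.*

*(b) The space $\mathcal A$ has dimension $dr$. At any one point, the derivatives of order less than $r$ of components $1,\dots,d$ may be prescribed freely, and they determine $A\in\mathcal A$. The operator $\mathcal N$ is injective on $\mathcal A$.*

*(c) A weight $A$ lies in $\mathcal A$ if and only if, for every $t$, some $P\in\mathbb P_{kr}$ has $P-A=O(|x-t|^{r+1})$ and $P\cdot\mu=O(|x-t|^N)$.*

*(d) If $d=1$, every weight is admissible.* **Proof:** See Supplementary Appendix A.

For a weight $A$ at $\theta_0$, define the row vector
$$G(A)=\int_I A(x)^{\mathsf T}\,\frac{\partial\mu(x;\theta_0)}{\partial\theta^{\mathsf T}}\,f_0(x)\,dx.$$
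Let $G$ be the $dr\times p$ matrix whose rows come from a basis of $\mathcal A$. It has rank $p$ when these particular estimating equations identify $\theta$ to first order.

### 3.3 The Lower Bound

**Theorem 1 (Observationally Equivalent Models).** *Assume (R1)–(R3). There is $c>0$ such that, for all $\delta_1,\dots,\delta_k\in(0,\bar\delta]$ and every unit vector $v\in\mathbb R^p$, the class $\mathcal C$ contains two models with parameters*
$$\theta_0\qquad\text{and}\qquad\theta_0+c\,\delta^Nv$$
*that have the same conditional error laws and the same distribution of $(Y,W_1,\dots,W_k)$. If $Gv=0$, this also holds with $\delta^{N-1}$ in place of $\delta^N$.* **Proof:** See Supplementary Appendix A.

The bound applies to each component of $\theta$ and at every sample size. Since the two models share their error laws, it would not help to reveal those laws to the analyst.

### 3.4 An Optimal Correction

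Label the proxies so that $\delta_1=\delta$. For $s\le r$, condition (C3) provides a polynomial $e_{js}(w,t)$, of degree $s$ in $w$, with
$$E[e_{js}(W_j,t)\mid X]=(X-t)^s .$$
For example, $e_{j1}=w-t$, while $e_{j2}=(w-t)^2-\delta_j^2$ for an additive proxy and $e_{j2}=(w-t)^2-\delta_j^2w^2/(1+\delta_j^2)$ for a multiplicative one.

To estimate a polynomial in $X$, expand it in powers of $X-x_0$. Split each exponent in a fixed way into parts $s_j\le r$, and replace that power by $\prod_je_{js_j}(W_j,x_0)$. This gives a conditionally unbiased estimator $\widehat P^0$ of $P^0(X)$ from all the proxies. It also gives one, $\widehat Q_t$, of $Q_t(X)$ from $W_2,\dots,W_k$ alone. For an admissible weight, define
$$\widehat A=\widehat P^0+\int_I\mathbf 1(t<W_1)\{a(t)e_{1r}(W_1,t)+b(t)e_{1,r-1}(W_1,t)\}\,\widehat Q_t\,dt . \tag{7}$$

The only source of bias in (7) is that $W_1$ replaces $X$ as the limit of integration. This affects values of $t$ within about $\delta$ of $X$. For those $t$, (5) makes the contribution to $(1,Y^{\mathsf T})\widehat A$ very small in conditional mean.

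Given finitely many admissible weights $A_\theta$, stack the functions $(1,Y^{\mathsf T})\widehat A_\theta$ into a vector $\Psi(\theta)$. Let $\widehat\theta$ minimize the norm of its sample mean over $|\theta-\theta_0|\le\rho$.

**Theorem 2 (Risk of the Corrected Estimator).** *Assume (R1) and (R2). Suppose that the chosen admissible weights are smooth in $(x,\theta)$ and that the rows $G(A_{\theta_0})$ have rank $p$. Put $\nu=N$ if all the weights lie in $\mathcal A$ for every $\theta$, and $\nu=N-1$ otherwise. For sufficiently small fixed $\rho$,*
$$\sup_{\mathcal C}E|\widehat\theta-\theta|\le C(n^{-1/2}+\delta^\nu).$$
**Proof:** See Supplementary Appendix A.

Let $\mathcal R=\inf_{\tilde\theta}\sup_{\mathcal C}E|\tilde\theta-\theta|$, where the infimum is over all estimators.

**Theorem 3 (Exact Order of Approximate Consistency).** *Assume (R1)–(R3), and fix $\rho$ sufficiently small. Uniformly over $n\ge1$ and $\delta_1,\dots,\delta_k\in(0,\bar\delta]$:*

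*(a) If $\operatorname{rank}G=p$, then $\mathcal R\asymp n^{-1/2}+\delta^N$.*

*(b) If $\operatorname{rank}G<p$, as is always the case when $p>dr$, then $\mathcal R\ge c(n^{-1/2}+\delta^{N-1})$. If also $d=1$, then $\mathcal R\asymp n^{-1/2}+\delta^{N-1}$.* **Proof:** See Supplementary Appendix A.

For a scalar outcome and the two moments used in [1], the best order is therefore $4k$ or $4k-1$, according to the rank of $G$.

## 4 Examples

The conditions can be checked for models with $\theta=(\alpha,\beta)$ and
$$\mu(x;\theta)=\mu^\circ(\alpha+\beta x),\qquad \mu^\circ(\zeta)=g(\zeta)\,H\,(1,e^\zeta,\dots,e^{d\zeta})^{\mathsf T}, \tag{8}$$
where $g$ is positive and real analytic on $\mathbb R$, and $H$ is a constant invertible matrix.

**Lemma 2.** *Under (8), conditions (R1) and (R2) hold whenever $\beta_0\neq0$. For given $\alpha_0$ and $f_0$, the matrix $G$ has rank two for all $\beta_0$ outside a discrete set. If $d=1$ and $r=2$, it has rank two whenever*
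$$0<|\beta_0|(x_1-x_0)\le2\pi\sqrt{4k-1}. \tag{9}$$
**Proof:** See Supplementary Appendix B.

### 4.1 Logistic Regression Models

Binary logistic regression has the form (8) with $d=1$ and $g=(1+e^\zeta)^{-1}$, and it satisfies (R3). With $r=2$ and (9), Theorem 3 gives
$$\mathcal R\asymp n^{-1/2}+\big(\min_j\delta_j\big)^{4k}.$$
For two proxies, (9) allows the log odds to vary by more than $16$ across $I$. Adding a term $\gamma x^2$ to the linear predictor, with $\gamma_0=0$, preserves (R1)–(R3) but makes $p=3>dr$. The best order then falls to exactly $4k-1$.

For a binomial count with $d$ trials, let $Y$ consist of the indicators of the counts $1,\dots,d$. Then (R3) holds, as does (8) with $g=(1+e^\zeta)^{-d}$. For $r=2$ and slopes outside a discrete set, the best order is $(d+1)(2k-1)+2$. Repeating the outcome thus multiplies the benefit of repeating the proxy.

### 4.2 Log-Linear Regression Models

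Suppose that only $E[Y|X]=e^{\alpha+\beta X}$ is specified, with $\mathcal Y=[0,\infty)$ and $\Gamma_Y$ large enough for (R3). With $r=2$ and (9), the best order is again $4k$.

If the outcome is known to be Poisson, its $i$-th conditional factorial moment is $e^{i(\alpha+\beta X)}$. Theorem 2 then applies for every $d$, with constants and $\rho$ depending on $d$. For slopes outside a countable set, every finite order is attainable. The limit on approximate consistency therefore depends on the outcome model as well as the error model.

## 5 Extension to Unknown Correction Parameters

In [1] the correction parameters are estimated, and the analyst need not say which proxies are multiplicative. The rates above survive both features.

**Theorem 4 (Estimated Correction Parameters).** *Assume the conditions of Theorem 2, with $k\ge2$ and $m_1(\cdot;\theta_0)$ strictly monotone. Suppose it is known that $(\eta_{0j},\eta_{1j})=(0,1)$ for two given proxies, and that the remaining pairs lie in a compact set on which $\eta_{1j}\ne0$. For sufficiently small $\rho$, there is an estimator satisfying*
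$$|\widehat\theta-\theta|=O_p(n^{-1/2}+\delta^\nu),$$
*uniformly over $\mathcal C$, the $\delta_j$ and the $\eta$'s. It requires no knowledge of the remaining $\eta$'s, the scales $\delta_j$, the types $\sigma_j$, or the moments of the $\epsilon_j$.* **Proof:** See Supplementary Appendix B.

## 6 Discussion

Under our conditions, the conditional means and variances used in [1] support order $4k-1$ or $4k$ for a scalar outcome, and no more. A noisy proxy receives little weight in an optimal average, but it raises this exponent as much as a precise one does.

The models in Theorem 1 match $r$ moments of (1) exactly and are arbitrarily close to it, but they do not satisfy its full independence assumption. Their error operators have finite rank, so they also fail the injectivity used for identification by Hu and Schennach [15]. The perturbed covariate density is uniformly close to $f_0$, but we do not bound its derivatives. We make no claim about classes that impose these further restrictions.

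We have determined orders rather than constants. The constants may grow quickly with $k$, $r$ and $d$, and we have not studied the estimator numerically. For $d\ge2$ and $\operatorname{rank}G<p$, we show that the lower bound is attained only when some admissible weights meet the rank condition of Theorem 2. Models with additional covariates remain to be treated.

## Supplementary Appendix A

We begin with the proof of Lemma 1, followed by three auxiliary lemmas. In Lemmas 3–5 and the proof of Theorem 1, $\mu$ means $\mu(\cdot;\theta_0)$.

**Proof of Lemma 1.** For any smooth $A$, let $\bar P^t\in\mathbb P_{kr}$ have coordinates (2) equal to $A_{[i]}(t)$ for $i<r$, and to zero for $r\le l<N$. By (3),
$$A(x)-\bar P^t(x)=\mathcal MA(t)(x-t)^r+O(|x-t|^{r+1}). \tag{10}$$
Taking the inner product with $\mu$ and comparing coefficients of $(x-t)^r$ gives
$$(A\cdot\mu)_{[r]}=\mathcal MA\cdot\mu. \tag{11}$$
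If $A$ is a weight, (10) also shows that the coefficients of $\bar P^t\cdot\mu$ below order $r$ vanish. In that case $\bar P^t\cdot\mu=O(|x-t|^N)$.

(a) Let $\mathcal MA(t)=u(t)Q_t(t)$, and define
$$z=-\frac{r\,u}{N-1-r},\qquad b=-(N-1)z=r(u-z),\qquad P^t=\bar P^t+z(t)(x-t)^rQ_t .$$
Here $N-1-r\ge1$. By (5) and (10),
$$P^t-A=\{z(t)-u(t)\}Q_t(t)(x-t)^r+O(|x-t|^{r+1}),$$
$$P^t\cdot\mu=z(t)(x-t)^{N-1}+O(|x-t|^N).$$
Any smooth family of functions $F^t$ satisfies
$$\frac{d}{dt}\{F^t_{[i]}(t)\}=(\partial_tF^t)_{[i]}(t)+(i+1)F^t_{[i+1]}(t). \tag{12}$$
Applying this to the two families above gives
$$\partial_tP^t=b(t)Q_t(t)(x-t)^{r-1}+O(|x-t|^r),$$
$$\partial_tP^t\cdot\mu=b(t)(x-t)^{N-2}+O(|x-t|^{N-1}).$$
The polynomial $b(t)(x-t)^{r-1}Q_t$ has the same two expansions. Its difference from $\partial_tP^t$ therefore has all coordinates (2) zero except possibly the last, and so equals $a(t)(x-t)^rQ_t$ for a smooth $a$. Integrate over $t\in[x_0,x]$ and use $P^x(x)=A(x)$. This gives (6) with $P^0=P^{x_0}$. Every step preserves smoothness in $\theta$.

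If $A\in\mathcal A$, take $u=0$, so that $z=b=0$. Then (12) with $i=N-1$, followed by (4), gives
$$a(t)=-N(P^t\cdot\mu)_{[N]}(t)=-N\,\mathcal NA(t). \tag{13}$$

(b) Solutions of the linear system $\mathcal MA=0$ correspond bijectively to their derivatives of order less than $r$ at a given point. By (11), $A\cdot\mu$ is then a polynomial of degree less than $r$. It is zero exactly when its derivatives of order less than $r$ vanish at that point. Since $\mu_0=1$, this fixes the initial data of component $0$ and leaves the others free.

If $A\in\mathcal A$ and $\mathcal NA=0$, then $A=P^0$ by (6) and (13). Hence $P^0\cdot\mu=0$, and (R2) gives $A=0$.

(c) If $A\in\mathcal A$, take $P=\bar P^t$. Conversely, if such a $P$ exists, (3) gives $\mathcal MA(t)=\mathcal MP(t)=0$.

(d) By (11) and (5), both $\mathcal MA(t)$ and $Q_t(t)$ are orthogonal to $\mu(t)\in\mathbb R^2$. It is therefore enough to show that $Q_t(t)\ne0$. This is clear if $q=0$. Otherwise, $Q_t(t)=0$ would give $Q_t=(x-t)\tilde Q$ with $0\neq\tilde Q\in\mathbb P_{q-1}$ and $\tilde Q\cdot\mu=O(|x-t|^{2q})$, contrary to (R2). ∎

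**Lemma 3.** *There is $h_0\in(0,1]$ such that, if $J\subset I$ is an interval of length $h\le h_0$, $P\in\mathbb P_{kr}$ and $D=P\cdot\mu$, then*
$$\sup_J|D^{(l)}|\le Ch^{-l-1}\int_J|D|\qquad(0\le l\le N).$$

**Proof.** Let $K=(d+1)(kr+1)$, so that $K>N$. Write $J=[t,t+h]$ and $S=\max_{l<K}h^l|D_{[l]}(t)|$. By (R2) and compactness, the coefficients of $P$ are bounded by $C\max_{l<K}|D_{[l]}(t)|\le Ch^{1-K}S$. A bound of the same form follows for $\sup_I|D^{(K)}|$.

Let $T$ be the Taylor polynomial of $D$ at $t$ of degree $K-1$. Then $\sup_J|D^{(l)}-T^{(l)}|\le Ch^{1-l}S$. Rescaling $J$ and using equivalence of norms on polynomials gives $\int_J|T|\ge chS$ and $\sup_J|T^{(l)}|\le Ch^{-l}S$. Hence $\int_J|D|\ge chS/2$ for small $h$, while $\sup_J|D^{(l)}|\le Ch^{-l}S$. ∎

Divide $I$ into equal cells of length $h\le h_0$. Let $\mathcal S_h$ be the space of $C^{r-1}$ functions on $I$ that are polynomials of degree at most $kr$ on each cell.

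**Lemma 4.** *For every $A\in\mathcal S_h^{d+1}$ there is $A^*\in\mathcal A$ such that*
$$\|A-A^*\|_\infty\le Ch^{-(N-1)}\|A\cdot\mu\|_1 .$$
*Moreover, $\|A\|_\infty\le Ch^{-N}\|A\cdot\mu\|_1$.*

**Proof.** Put $D=A\cdot\mu$. Apply (3), (4) and Lemma 3 on each cell, and sum over cells, to obtain
$$\|\mathcal MA\|_1\le Ch^{-(N-1)}\|D\|_1,\qquad \|\mathcal NA\|_1\le Ch^{-N}\|D\|_1 .$$
By Lemma 1(b), choose $A^*\in\mathcal A$ so that components $1,\dots,d$ of $F=A-A^*$ are $O(|x-x_0|^r)$. Since $F\cdot\mu=D$, component $0$ satisfies $F_0^{(i)}(x_0)=D^{(i)}(x_0)$ for $i<r$. By Lemma 3, these initial values are bounded by $Ch^{-r}\|D\|_1$.

The function $F^{(r-1)}$ is absolutely continuous, and $\mathcal MF=\mathcal MA$ almost everywhere. Since $r\le N-1$, Gronwall's inequality gives
$$\max_{i<r}\|F^{(i)}\|_\infty\le Ch^{-(N-1)}\|D\|_1 ,$$
which proves the first claim.

The operator $\mathcal N$ has order less than $r$, so $\|\mathcal NA^*\|_1\le\|\mathcal NA\|_1+\|\mathcal NF\|_1\le Ch^{-N}\|D\|_1$. It is injective on the fixed finite-dimensional space $\mathcal A$, so $\|A^*\|_\infty\le C\|\mathcal NA^*\|_1$. The second claim follows. ∎

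**Lemma 5.** *There is $c_1>0$ such that, if $h\le c_1\delta$, there are conditional laws $K_j(x,\cdot)$ for the $W_j$ that satisfy (C3) and have the following property. For every Borel set $B$, the function $x\mapsto K_j(x,B)$ is $C^{r-1}$ and is a polynomial of degree at most $r$ on each cell.*

**Proof.** Fix $j$ and write $\sigma,\epsilon$ for $\sigma_j,\epsilon_j$. Put $t_i=x_0+ih$, and let $B_i$ be the B-spline of degree $r$ supported on $[t_i,t_{i+r+1}]$. Keep those that are not identically zero on $I$. They are nonnegative, $C^{r-1}$ and linearly independent on $I$, and they sum to one there. They also satisfy Marsden's identity [16, Chapter IX],
$$(x-\tau)^r=\sum_i\prod_{l=1}^r(t_{i+l}-\tau)\,B_i(x)\qquad(x\in I,\ \tau\in\mathbb R).$$
Thus each polynomial $T$ of degree at most $r$ has a unique expansion $\sum_iL_i(T)B_i$, with $L_i$ linear and $L_i(1)=1$. Choose $\tau_i\in I\cap[t_i,t_{i+r+1}]$. Differentiating the identity in $\tau$ shows that $|L_i\{(\cdot-\tau_i)^s\}|\le(rh)^s$.

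Since $\sigma$ is affine,
$$\frac{x+\delta_j\sigma(x)\epsilon-\tau_i}{\delta_j\sigma(\tau_i)}=\epsilon+\frac{x-\tau_i}{\delta_j}\cdot\frac{1+\delta_j\sigma'\epsilon}{\sigma(\tau_i)} .$$
For $s\le r$, the $s$-th moment of this variable is a polynomial $T_{is}(x)$ of degree at most $s$. The bound on $L_i$ gives $\gamma_{is}:=L_i(T_{is})-E\epsilon^s=O(h/\delta_j)$, uniformly for $h\le\delta_j$.

Choose bounded functions $\chi_1,\dots,\chi_r$ with $E[\epsilon^l\chi_s(\epsilon)]=\mathbf 1(l=s)$ for $0\le l\le r$. Polynomials restricted to a bounded set of positive probability will do, because $\epsilon$ has a density $\varphi$ and so the Gram matrix is nonsingular. For small $c_1$, the function $\varphi(1+\sum_s\gamma_{is}\chi_s)$ is a density. Let $Z_i$ have this density, let $F_i$ be the law of $\tau_i+\delta_j\sigma(\tau_i)Z_i$, and set
$$K_j(x,\cdot)=\sum_iB_i(x)F_i .$$
This has the required spline form.

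For a polynomial $T$ of degree at most $r$, put $\mathcal E_jT(x)=E\,T\{x+\delta_j\sigma(x)\epsilon\}$. Since $EZ_i^s=L_i(T_{is})$ for $s\le r$, linearity gives $\int T\,dF_i=L_i(\mathcal E_jT)$. Hence $\int T\,dK_j(x,\cdot)=\mathcal E_jT(x)$, and the first $r$ moments match exactly.

Finally, given $X=x$, the law of $U_j$ is a mixture of the laws of $(\tau_i-x)/\delta_j+\sigma(\tau_i)Z_i$ over indices with $|\tau_i-x|\le(r+1)h$. Each differs from the law of $\sigma(x)\epsilon$ by a shift $O(c_1)$, a dilation $1+O(c_1)$, and a density factor $1+O(c_1)$. Translation and dilation act continuously on $L^1\{(1+|u|)^{2N}du\}$, and $\sigma$ ranges over a compact subset of $(0,\infty)$. The distance in (C3) is therefore uniformly at most $\Gamma$ for small $c_1$. ∎

**Proof of Theorem 1.** Decrease $c_1$ so that $c_1\bar\delta\le\min(h_0,x_1-x_0)$, and choose cells of length $h\in[c_1\delta/2,c_1\delta]$. Let $\theta=\theta_0+\tau v$ with $0<\tau\le\rho$. On the subspace $\{A\cdot\mu:A\in\mathcal S_h^{d+1}\}$ of $L^1(I)$, define
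$$\Lambda(A\cdot\mu)=\int_IA\cdot\{\mu(\cdot;\theta)-\mu\}\,f_0 .$$
By Lemma 4, $A\cdot\mu$ determines $A$, so $\Lambda$ is a well-defined linear functional. The same lemma gives $\|\Lambda\|\le C\tau h^{-N}$.

Suppose that $Gv=0$, and write $\mu(\cdot;\theta)-\mu=\tau(\partial\mu/\partial\theta^{\mathsf T})v+O(\tau^2)$. In the linear term we may replace $A$ by $A-A^*$, because $G(A^*)v=0$. In this case
$$\|\Lambda\|\le C(\tau h^{-(N-1)}+\tau^2h^{-N}).$$

Take $\tau=c\delta^N$ in general, or $\tau=c\delta^{N-1}$ when $Gv=0$. For small $c$, we have $\tau\le\rho$ and $\|\Lambda\|\le\min(\rho,\inf f_0/2)$. By the Hahn–Banach theorem, $\Lambda$ is represented by a function $g\in L^\infty(I)$ with $\|g\|_\infty=\|\Lambda\|$. Taking $A$ with one nonzero component gives
$$\int_IS\,\mu(\cdot;\theta_0)\,(f_0+g)=\int_IS\,\mu(\cdot;\theta)\,f_0\qquad(S\in\mathcal S_h). \tag{14}$$
Component $0$ with $S=1$ shows that $\int g=0$. Thus $f_0+g$ is a density allowed by (C1).

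Consider the two models with parameter and density $(\theta_0,f_0+g)$ and $(\theta,f_0)$. Give both the error laws of Lemma 5. In each, let $Y$ take the values $y_0,\dots,y_d$ from (R3), with conditional probabilities equal to the barycentric coordinates of its conditional mean. These probabilities are $\pi_i\cdot\mu(x;\cdot)$ for fixed vectors $\pi_i$. Both models belong to $\mathcal C$.

In the model with parameter $\vartheta$ and density $f$, for Borel sets $O_1,\dots,O_k$,
$$\Pr(Y=y_i,\ W_1\in O_1,\dots,W_k\in O_k)=\int_I\pi_i\cdot\mu(x;\vartheta)\prod_{j=1}^kK_j(x,O_j)\,f(x)\,dx .$$
The product belongs to $\mathcal S_h$. By (14), the two models assign the same probability to every such event, so their observed distributions coincide. ∎

**Proof of Theorem 2.** We first construct and bound the $e_{js}$. By (C3), $E[T(W_j)|X=x]=\mathcal E_jT(x)$ for polynomials $T$ of degree at most $r$. With $y=(x-t)/\delta_j$ and $t\in I$, the operator $\mathcal E_j$ maps $\{(w-t)/\delta_j\}^s$ to
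$$E\{y(1+\delta_j\sigma_j'\epsilon_j)+\sigma_j(t)\epsilon_j\}^s .$$
Its matrix in these bases is triangular, with bounded entries and diagonal entries at least $1/2$. Its inverse is therefore bounded, so $e_{js}$ exists and
$$|e_{js}(w,t)|\le C(|w-t|+\delta_j)^s. \tag{15}$$

Next put
$$\omega_s(x,t)=E\big[\{\mathbf 1(t<W_1)-\mathbf 1(t<x)\}\,e_{1s}(W_1,t)\mid X=x\big].$$
The difference of indicators is nonzero only when $t$ lies between $x$ and $W_1$, an interval of length $\delta|U_1|$. By (15) and (C3), for $s+i+1\le N$,
$$\int_I|\omega_s(x,t)|\,|x-t|^i\,dt\le C\delta^{s+i+1}. \tag{16}$$
Conditional independence and (6) give $E[\widehat A_\theta|X=x]=A_\theta(x)+\Delta_\theta(x)$, where
$$\Delta_\theta(x)=\int_I\{a(t)\omega_r(x,t)+b(t)\omega_{r-1}(x,t)\}\,Q_t(x)\,dt .$$
Taking $i=0$ in (16) gives $|\Delta_\theta|\le C\delta^r$. Using (5) and taking $i=N-r-1$ gives
$$|\Delta_\theta(x)\cdot\mu(x;\theta)|\le C(\|a\|_\infty\delta^N+\|b\|_\infty\delta^{N-1})\le C\delta^\nu .$$

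Let $\theta^*$ be the true parameter. Since $A_\theta\cdot\mu(\cdot;\theta)=0$, each component of $E\Psi(\theta)$ equals
$$\int_I(A_\theta+\Delta_\theta)\cdot\{\mu(\cdot;\theta^*)-\mu(\cdot;\theta)\}\,f+O(\delta^\nu).$$
The integral is $\{G(A_{\theta_0})+O(\rho+\delta^r)\}(\theta^*-\theta)$. By the rank condition, for small $\rho$ and for $\delta$ below some fixed $\delta_*>0$,
$$|E\Psi(\theta)|\ge c|\theta-\theta^*|-C\delta^\nu,\qquad |E\Psi(\theta^*)|\le C\delta^\nu .$$

Let $\bar\Psi_n$ be the sample mean of $\Psi$, and put $Z_n=\sup_\theta|\bar\Psi_n(\theta)-E\Psi(\theta)|$. Since $|\bar\Psi_n(\widehat\theta)|\le|\bar\Psi_n(\theta^*)|$, we obtain
$$|\widehat\theta-\theta^*|\le C(Z_n+\delta^\nu). \tag{17}$$
For $\delta>\delta_*$ this holds trivially, because the parameter set is bounded.

The function $\Psi$ and its $\theta$-derivatives up to order $p$ are bounded by a constant multiple of
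$$(1+|Y|)\prod_j(1+|W_j|)^r, \tag{18}$$
which has a uniformly bounded second moment by (C2) and (C3). Sobolev's inequality on the parameter ball states that $\sup|F|^2\le C\sum_{|\alpha|\le p}\int|\partial^\alpha F|^2$. Applying it to $F=\bar\Psi_n-E\Psi$ and taking expectations gives $EZ_n^2\le C/n$. ∎

**Proof of Theorem 3.** Two observationally equivalent models whose parameters are a distance $\tau$ apart force $\mathcal R\ge\tau/2$. Theorem 1 therefore gives the lower bounds in $\delta$.

For the term $n^{-1/2}$, compare $\theta_0$ with $\theta_0+cn^{-1/2}v$. Use the density $f_0$, the reference errors, and the outcome on $y_0,\dots,y_d$ in both models. The outcome probabilities are smooth in $\theta$ and bounded away from zero. The Kullback–Leibler divergence between the two samples is thus at most $Cc^2$, even if $X$ is observed. Le Cam's two-point bound applies for small $c$.

For the upper bound in (a), apply Theorem 2 to a basis of $\mathcal A$ with fixed initial data as in Lemma 1(b). This basis is smooth in $\theta$, since it solves a linear differential equation with smooth coefficients and initial values.

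For (b) with $d=1$, use the weights $(\partial m/\partial\theta_i)(-m,1)^{\mathsf T}$ for $i=1,\dots,p$. They are admissible by Lemma 1(d). Their rows $G(A)$ form a Gram matrix, which is nonsingular by (R1). ∎

## Supplementary Appendix B

**Proof of Lemma 2.** For $P\in\mathbb P_s$, the function $P\cdot\mu^\circ/g$ has the form $\sum_{i=0}^d\tilde P_i(\zeta)e^{i\zeta}$, where $\tilde P=H^{\mathsf T}P$. It solves a constant-coefficient differential equation of order $(d+1)(s+1)$. If it vanishes to that order at a point, it is identically zero, and then $P=0$. This proves (R2). The case $s=0$ shows that $\mu^{\circ\prime}$ never vanishes, which gives (R1).

Let $\mathcal A^\circ$ be the space of Lemma 1 for $\mu^\circ$ on $\mathbb R$. Its elements are analytic, because the coefficients of their differential equation are. By Lemma 1(b) and (c), $\mathcal A=\{A^\circ(\alpha_0+\beta_0x):A^\circ\in\mathcal A^\circ\}$. The row space of $G$ therefore consists of the vectors
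$$\int_Iw(\alpha_0+\beta_0x)\,(1,x)\,f_0(x)\,dx,\qquad w=A^\circ\cdot\mu^{\circ\prime}. \tag{19}$$
Since $r\ge2$, Lemma 1(b) lets us choose two such functions $w$ with $(w,w')(\alpha_0)$ equal to $(1,0)$ and $(0,1)$. The determinant of their rows is analytic in $\beta_0\in\mathbb R$ and equals $\beta_0\operatorname{var}_{f_0}(X)+O(\beta_0^2)$. Its zeros are therefore isolated.

Now let $d=1$, $r=2$ and $R=2k$, so that $N=2R$. Put
$$M(z)=z^2+z+\frac{R}{4R-2}.$$
For $i\ge1$, the coefficient of $z^i$ in $M(z)(1+z)^{-R-1}$ is
$$(-1)^i\binom{R+i}{i}\left\{\frac{R}{4R-2}-\frac{iR}{(R+i)(R+i-1)}\right\}.$$
It vanishes at $i=R-1$ and at $i=R$. Modulo $z^{R+1}$, it follows that $M(z)$ is $(1+z)^{R+1}$ times a polynomial of degree at most $R-2$. We write this product as $\sum_{l=R+1}^{N-1}s_l(1+z)^l$.

Let $D=P_0+e^\zeta P_1$, where $P_0,P_1$ have degree at most $R$. For $l>R$ we have $D^{(l)}=e^\zeta(1+\partial)^lP_1$, and so
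$$M(\partial)P_1=e^{-\zeta}\sum_{l=R+1}^{N-1}s_lD^{(l)} .$$
By Lemma 1(c), if $A^\circ\in\mathcal A^\circ$ and $\tilde A=H^{\mathsf T}A^\circ$, then $M(\partial)\tilde A_1=0$. The component $\tilde A_1$ determines $A^\circ$, and $\mathcal A^\circ$ has dimension two, so every solution of this equation occurs.

The roots of $M$ are $-\frac12\pm\mathrm i\omega$, with $\omega=1/(2\sqrt{4k-1})$. Also $w=g\,e^\zeta\tilde A_1$, because $\tilde A_0+e^\zeta\tilde A_1=0$. Hence the functions $w$ in (19) include
$$g(\zeta)e^{\zeta/2}\sin(\omega\zeta+\psi)\qquad(\psi\in\mathbb R).$$
Under (9), $\omega(\alpha_0+\beta_0x)$ ranges over an interval of length at most $\pi$. For any $v\ne0$, we can then choose $\psi$ so that the sine has the same strict sign as $v_1+v_2x$ almost everywhere on $I$. The corresponding row (19) has a positive inner product with $v$. Thus $Gv\ne0$. ∎

**Proof of Theorem 4.** In this proof, label the two unbiased proxies $1$ and $2$, with no assumption about which proxy is most precise. For either type of error,
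$$E[(W_j-X)^s|X]=\gamma_{js}+\gamma_{js}'X^s\qquad(2\le s\le r),$$
where one of the two coefficients is zero. Let $\xi$ collect these coefficients and the $\eta$'s. It determines the $W_j$ and the $e_{js}$.

For $j>2$,
$$\eta_{1j}=\frac{\operatorname{cov}(X_j^*,X_1^*)}{\operatorname{cov}(X_2^*,X_1^*)},\qquad \eta_{0j}=EX_j^*-\eta_{1j}EX_1^* .$$
We recover the other coefficients by induction on $s$. Fix $j$ and some $l\ne j$. The coefficients of order below $s$ determine $W_l\,e_{j,i-1}(W_j,0)$, which is conditionally unbiased for $X^i$, for $1\le i\le s$. They therefore determine $EX^i$ and $E(Y_1X^i)$ from observable moments. They also determine the polynomial $T_{js}$, of degree at most $s$, in
$$E[W_j^s|X]=T_{js}(X)+\gamma_{js}+\gamma_{js}'X^s .$$
Multiplying by $1$ and by $Y_1$ and taking expectations gives two linear equations for $(\gamma_{js},\gamma'_{js})$. Their determinant is $\operatorname{cov}\{m_1(X;\theta),X^s\}$. By strict monotonicity, this is bounded away from zero when $\rho$ is small.

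Thus $\xi$ is obtained from finitely many observable moments by rational operations whose denominators are uniformly bounded away from zero. The variables being averaged are bounded by a multiple of (18), so they have uniformly bounded variances. Substituting sample moments gives $\widehat\xi-\xi=O_p(n^{-1/2})$ uniformly.

In a fixed neighborhood of the true $\xi$, the function $\Psi$ is Lipschitz in $\xi$, uniformly in $\theta$, with a multiple of (18) as Lipschitz constant. To see this, note that the polynomials in (7) have coefficients smooth in $\xi$, and that the limit of integration is a proxy truncated to $I$. Substituting $\widehat\xi$ therefore changes $\bar\Psi_n$ by $O_p(n^{-1/2})$, uniformly in $\theta$.

The proof of (17) did not use the fact that $\delta_1$ is the smallest scale. Using proxy $j$ as the limit of integration thus gives an estimator with error $O_p(n^{-1/2})+O(\delta_j^\nu)$, simultaneously for all $j\le k$.

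Choose $\widehat\jmath$ to minimize the sample mean of $W_j^2$, computed with the estimated $\eta$'s. Since $EW_j^2=EX^2+\delta_j^2E\sigma_j^2(X)$, we have $\delta_{\widehat\jmath}^2\le C\delta^2+O_p(n^{-1/2})$. As $\nu\ge2$, it follows that $\delta_{\widehat\jmath}^\nu\le C\delta^\nu+O_p(n^{-1/2})$. ∎
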